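# Robust convex optimization beyond polytopes: The limits of perspectification and lifting

Claude

*Autonomous unpublished manuscript*

**Abstract** The Reformulation-Perspectification-Technique approximates a robust convex constraint by multiplying inequalities valid for the uncertainty set with inequalities valid for the epigraph of a conjugate function. We determine when such products are exact for all data, for compact convex uncertainty sets that are not polytopes. We treat finite convex functions that either have constant slope one along some direction (such as log-sum-exp) or equal a gauge minus one. Without lifting, exactness holds if and only if the zero sublevel set is a simplex, up to orthant and linear factors. Suppose further that the function, the set and the liftings are o-minimally definable, for instance conic representable. Then lifting the uncertainty set extends exactness precisely to simple polytopes, up to the same factors, and lifting both sides extends it precisely to polyhedra. Finally, after any compact lifting of the uncertainty set alone, the worst-case error for $m$-term log-sum-exp is exactly $\log m$. Semidefinite and Frobenius-norm cuts are outside the scope of these results.

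**Keywords** Robust optimization · Perspective functions · Lifting · Tensor products of cones

**Mathematics Subject Classification** 90C25 · 52A20

## 1 Introduction

We study the robust constraint

$$h(A(x)z+b(x))\le 0,\qquad \forall z\in Z, \tag{1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex with $\inf h<0$, the maps $A,b$ are affine, and $Z\subset\mathbb R^L$ is compact and convex with nonempty interior. The constraint says that an affine map sends $Z$ into $C=\{y:h(y)\le0\}$.

Roos et al. [14] approximate (1) with affine decision rules when $Z$ is polyhedral. Bertsimas, den Hertog, Pauphilet and Zhen [6] handle general convex sets through the Reformulation-Perspectification-Technique (RPT), which yields relaxations $\Theta_0\supseteq\Theta_1\supseteq\Theta_2$. They note an exact case in which $\operatorname{dom}h^*$ is a simplex. They also find numerically that lifting $Z$ as in [7, 8] reduces the error, and they ask for a theoretical account of the hierarchy. For two-stage linear problems in which all right-hand sides vary, Leclère [11] recently characterized the exactness of affine rules, using a theorem of Aubrun et al. [2].

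We determine how far products and liftings can go when $Z$ is not a polytope. We allow *all* products of valid affine inequalities, one from each side, and liftings of any finite dimension. We ask for exactness for all $(A,b)$, with the lifting fixed in advance. Theorem 1 gives three answers, where $\cong$ denotes affine isomorphism.

- Without lifting, exactness holds if and only if $C\cong P\times\mathbb R^k_+\times\mathbb R^l$ with $P$ a **simplex**.
- Some lifting of $Z$ is exact if and only if $C$ has this form with $P$ a **simple polytope**.
- Some lifting of both $Z$ and $\operatorname{epi}h^*$ is exact if and only if $C$ is a **polyhedron**.

The first two answers assume that $h$ has constant slope one along a direction or is a gauge minus one (Assumption 1). The last two assume that $h$, $Z$ and the liftings are tame (Sect. 1.2). Theorem 2 then gives two sharp worst-case errors that no compact lifting of $Z$ can reduce.

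Section 2 defines the relaxations and states the classification. Section 3 proves it, with one construction deferred to Appendix A. Section 4 bounds the error, Sect. 5 relates the results to earlier work, and Sect. 6 concludes.

### 1.1 Examples

**Table 1** Can products be exact when $Z$ is tame and not a polytope, for example an ellipsoid with $L\ge2$? Liftings are tame.

| $h$ | No lifting | Lifting $Z$ | Lifting both sides |
|---|---|---|---|
| $\max_i y_i$ | yes | yes | yes |
| $\lVert y\rVert_1-1$, $m=2$ | no | yes | yes |
| $\lVert y\rVert_1-1$, $m\ge3$ | no | no | yes |
| $\max(y_1,0)+\max(y_2,0)-1$ | no | no | yes |
| $\max(y_1,y_2)+\max(y_3,y_4)$ | no | no | yes |
| $y^\top y+\bar y$ | no | no | no |
| $\log\sum_i e^{y_i}$, $m\ge2$ | no | no | no |

### 1.2 Notations

For a closed convex set $X$, let $K(X)=\operatorname{cl}\operatorname{cone}(\{1\}\times X)$, and let $u$ denote the first coordinate. We identify a point $y$ with $(1,y)$, and affine maps with their linear extensions. We write $\operatorname{rec}X$ for the recession cone, $K^*$ for the dual cone, and $f\otimes c$ for the map $z\mapsto f(z)c$.

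A cone is *simplicial* if it has linearly independent generators. A pointed polyhedron is *simple* if its tangent cone at every vertex is simplicial. A single point counts as a simplex and as a simple polytope.

A set or function is *tame* if it is definable in a fixed o-minimal expansion of the real exponential field. This includes everything representable with linear, second-order, semidefinite, power and exponential cones [16]. We use three facts from [9]: first-order constructions preserve tameness, tame surjections have tame sections, and tame functions of one variable are piecewise $C^2$.

## 2 Product relaxations

### 2.1 The strongest product relaxation

Let $E=\operatorname{epi}h^*$ and $q=w^\top(Az+b)-w_0$. As in [6, Proposition 1],

$$v(A,b):=\max_{z\in Z}h(Az+b)=\sup\{q: z\in Z,\ (w,w_0)\in E\}.$$

A *lifting* of $Z$ is a compact convex set $Z^+$ with an affine map onto $Z$. A lifting of $E$ is a convex set $E^+$ with an affine map onto $E$. Both are finite-dimensional.

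A *product* is a function $\lambda(\xi)\mu(\omega)$ on $Z^+\times E^+$, where $\lambda$ and $\mu$ are affine and nonnegative. With $\mathcal L$ ranging over linear functionals on the biaffine functions on $Z^+\times E^+$, define

$$v_\otimes(A,b)=\sup\{\mathcal L(q):\ \mathcal L(1)=1,\ \mathcal L\ge0\text{ on products}\}. \tag{2}$$

Point evaluations are feasible, so $v\le v_\otimes$. The relaxation is *exact* if $v(A,b)\le0$ implies $v_\otimes(A,b)\le0$ for all $(A,b)$.

A closed convex constraint is a family of affine inequalities. Multiplying it by an affine inequality and taking the perspective gives the corresponding family of linearized products. Hence every feasible $\mathcal L$, applied to $(w,w_0,z,wz^\top,w_0z)$, gives a point of $\Theta_2$. Lower bounds on $v_\otimes$ therefore apply to $\Theta_0,\Theta_1,\Theta_2$, however the sets are described, and likewise to their lifted versions.

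Products of any fixed number of inequalities are also covered: take as liftings the convex hulls of the vectors of monomials up to that degree. The linear matrix inequality and the Frobenius-norm inequality of [6, Sect. 2.2] are not covered.

**Proposition 1** (Certificates) *We have $v_\otimes(A,b)\le\gamma$ if and only if $\gamma-q$ is a finite sum of products.*

*Proof* Sufficiency is immediate. The nonnegative affine functions on each of $Z^+$ and $E^+$ form a closed pointed cone, which has a compact base. Hence the cone generated by the products is closed. If it omits $\gamma-q$, some $\mathcal L$ is nonnegative on products and has $\mathcal L(\gamma-q)<0$. Add a small multiple of a point evaluation to ensure $\mathcal L(1)>0$, and rescale. □

### 2.2 The classification

**Assumption 1** One of the following holds.

1. There is a vector $d$ such that $h(y+td)=h(y)+t$ for all $y,t$.
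2. We have $h=g-1$, with $g$ nonnegative and sublinear.

The first case contains the quadratic, piecewise linear, sum-of-max and geometric examples of [6]. It also contains every function $h_0(y)+\bar y$, that is, every constraint with an uncertain affine right-hand side. The second case contains norm constraints with a fixed right-hand side.

If $Z$ is a polytope, lifting it to the simplex on its vertices is exact for every $h$. The remaining sets behave as follows.

**Theorem 1** *Suppose that $Z$ is not a polytope.*

*(a) Under Assumption 1, the relaxation with $Z^+=Z$ and $E^+=E$ is exact if and only if $C\cong P\times\mathbb R^k_+\times\mathbb R^l$ for a simplex $P$ and some $k,l\ge0$.*

*(b) Let $h$ and $Z$ be tame. Under Assumption 1, the relaxation is exact for $E^+=E$ and some tame $Z^+$ if and only if $C\cong P\times\mathbb R^k_+\times\mathbb R^l$ for a simple polytope $P$ and some $k,l\ge0$.*

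*(c) Let $h$ and $Z$ be tame. The relaxation is exact for some tame $Z^+$ and $E^+$ if and only if $C$ is a polyhedron.*

### 2.3 Separable maps

A linear map from a cone $K$ to a cone $K'$ is *separable* if it is a finite sum $\sum_j\lambda_j\otimes c_j$ with $\lambda_j\in K^*$ and $c_j\in K'$. For closed, pointed, full-dimensional cones, the separable maps form a closed cone. We use the following result.

**Theorem A** ([2, Corollary 1]) *If $K$ and $K'$ are closed, pointed and full-dimensional, and neither is simplicial, then some linear map sending $K$ into $K'$ is not separable.*

Adding a small rank-one map lets us assume that this map sends $K\setminus\{0\}$ into $\operatorname{int}K'$.

**Proposition 2** *Let Assumption 1 hold and $E^+=E$. Let $T$ send $\xi\in Z^+$ to $Az+b$, where $z$ is the image of $\xi$. Then $v_\otimes(A,b)\le0$ if and only if $T$ is a separable map from $K(Z^+)$ to $K(C)$.*

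*Proof* For $(\tau,y)\in K(C)$, the function $\tau w_0-w^\top y$ is nonnegative on $E$ by Fenchel's inequality. A separable decomposition of $T$ therefore writes $-q$ as a sum of products.

For the converse, note that

$$K(E)=\{(\sigma,w,w_0):\ \sigma\ge0,\ \ w^\top y-\sigma h(y)\le w_0\ \ \forall y\}.$$

Let $w^\top y\le w_0$ be any inequality valid on $C$. In the first case of Assumption 1, we have $-d\in\operatorname{rec}C$ and $y-h(y)d\in C$ for all $y$, so $(d^\top w,w,w_0)\in K(E)$. In the second, we have $w_0\ge0$ and $w^\top y\le w_0g(y)$, so $(w_0,w,w_0)\in K(E)$. Either way we obtain a linear map from $K(C)^*$ into $K(E)$ that preserves $(w,w_0)$.

An identity $-q=\sum_j\lambda_j\mu_j$ extends linearly to $K(E)$. Composed with the map above, each $\mu_j$ is linear and nonnegative on $K(C)^*$, so it is evaluation at some $c_j\in K(C)$. Thus $T-\sum_j\lambda_j\otimes c_j$ takes values in the lineality space of $K(C)$. Any such map is separable, because every affine function on $Z^+$ is a difference of nonnegative ones. □

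The last observation also shows that a factor $\mathbb R^l$ of $C$ does not affect separability. Moreover, $K(P\times\mathbb R^k_+)$ is simplicial when $P$ is a simplex. Expanding a map in its generators proves sufficiency in Theorem 1(a).

## 3 Proof of the classification

We prove parts (c), (b) and (a) in turn. The first two steps use a curved arc of $Z$.

**Lemma 1** *Let $Z$ be tame and not a polytope, and let $Z^+$ be tame. There are a planar affine image $Y$ of $Z$ and a $C^2$ curve $\xi:[-t_0,t_0]\to Z^+$ whose image $(t,\varphi(t))$ lies on the lower boundary of $Y$, with*

$$\varphi(0)=\varphi'(0)=0,\qquad \varphi''(0)=2.$$

*Moreover, $Y\subseteq\{\zeta:\zeta_2\ge\kappa\zeta_1^2\}$ for some $\kappa>0$.*

*Proof* By Klee's theorem [10], a compact convex set is a polytope if all its planar projections are polytopes. So some planar projection is not a polytope. Its boundary is piecewise $C^2$ and not piecewise straight, so it contains an arc of nonzero curvature. Choose a tame section of $Z^+$ over this arc, restrict to a subarc where the section is $C^2$, and change affine coordinates. The last assertion follows from Taylor's formula near the origin, and from convexity and compactness elsewhere. □

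Below, $\zeta\in Y$ is regarded as an affine function on $Z^+$, and $\lambda(t)$ abbreviates $\lambda(\xi(t))$. As $\lambda$ ranges over affine functions, the functions $\lambda(t)$ form a finite-dimensional space. Its uniform and $C^2$ norms are equivalent, so uniformly bounded sequences have $C^2$-convergent subsequences.

### 3.1 Step 1: Lifting both sides

*Proof of Theorem 1(c)* Suppose that $C$ is a polyhedron. The cone of its valid inequalities $(w,w_0)$ has finitely many generators $(w^j,w_0^j)$ and contains $E$. Take $E^+=\{\nu\ge0:\sum_j\nu_j(w^j,w^j_0)\in E\}$. If $v(A,b)\le0$, then

$$-q=\sum_j\big(w_0^j-(w^j)^\top(Az+b)\big)\,\nu_j$$

is a sum of products.

Now suppose that $C$ is not a polyhedron, and fix tame liftings. Apply Klee's theorem to the polar of $C$ about an interior point. This gives a nonpolyhedral planar section $X$ of $C$ through that point. As in Lemma 1, the boundary of $X$ contains a $C^2$ arc $c(s)$ of nonzero curvature.

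Choose tame subgradients $w(s)\in\partial h(c(s))$. Since $h(c(s))=0$, the point $(w(s),w(s)^\top c(s))$ lies in $E$. Choose a tame preimage $\omega(s)\in E^+$, and restrict to a subarc on which $\omega$ is $C^1$.

In suitable affine coordinates on the plane, $c(s)=(s,\psi(s))$ with $\psi(0)=\psi'(0)=0$ and $\psi''(0)>0$. For some $M,\varepsilon>0$, the set $X$ contains $\{p:Mp_1^2\le p_2\le\varepsilon\}$. Hence, for small $\rho>0$,

$$T(\zeta)=(\rho\zeta_1,\ M\rho^2\zeta_2/\kappa)$$

maps $Y$ into $X$. This defines data with $v(A,b)\le0$. Along the two curves, $-q$ equals

$$G(t,s)=w(s)^\top\big(c(s)-T(t,\varphi(t))\big).$$

We have $G(0,0)=0$. Differentiating the identity $w(s)^\top c'(s)=0$ gives

$$\partial_s\partial_tG(0,0)=-\rho\,w'(0)^\top c'(0)=\rho\,w(0)^\top c''(0).$$

This is nonzero. Indeed, $c'(0)$ and $c''(0)$ span the directions of the plane, and $w(0)$ is nonconstant on the plane because $h<0$ somewhere in $X$.

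If the relaxation were exact, then $G=\sum_j\lambda_j(t)\mu_j(s)$ with nonnegative $C^1$ factors. Since $G(0,0)=0$, one factor in each term vanishes at $0$, and so does its derivative. The mixed derivative would then be $\sum_j\lambda_j'(0)\mu_j'(0)=0$, a contradiction. □

### 3.2 Step 2: Lifting the uncertainty set

*Proof of Theorem 1(b)* **Sufficiency.** Near each of its points, a simple polytope $P$ agrees with $\mathbb R^i_+\times\mathbb R^j$ in suitable affine coordinates. So each point has a relative neighborhood that is a simplex contained in $P$. By the Lebesgue number lemma, there is $\rho>0$ such that every subset of $P$ of diameter at most $\rho$ lies in a simplex contained in $P$.

The affine maps from $Z$ to $P$ have a common Lipschitz constant. Intersecting $Z$ with small boxes therefore gives nonempty compact convex sets $Z_1,\dots,Z_N$ that cover $Z$ and whose images under all these maps have diameter at most $\rho$. Take the disjunctive lifting [4]

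$$Z^+=\Big\{(\xi_1,\dots,\xi_N):\ \xi_j\in K(Z_j),\ \sum_ju(\xi_j)=1\Big\},\qquad (1,z)=\sum_j\xi_j .$$

An affine map $T:Z\to C$ sends each $Z_j$ into a set $\Delta_j\times\mathbb R^k_+\times\mathbb R^l\subseteq C$ with $\Delta_j$ a simplex. Each map $\xi_j\mapsto T\xi_j$ is thus separable, and so is their sum. Proposition 2 gives exactness.

**Necessity.** By part (c), $C$ is a polyhedron. We remove its lineality space. By Proposition 2, every affine map $Y\to C$ is separable when regarded as a map on $Z^+$.

*(i) The polyhedron $C$ is simple.* Suppose that the tangent cone $\mathcal T$ at a vertex, placed at the origin, is not simplicial. Let

$$Q=\{(a_0,a_1,a_2):a_0,a_2\ge0,\ a_0a_2\ge a_1^2\}.$$

Theorem A gives a nonseparable map $\Phi$ sending $Q\setminus\{0\}$ into $\operatorname{int}\mathcal T$. Put

$$T_\delta(\zeta)=\Phi(\delta^2,\delta\zeta_1,\zeta_2).$$

As $\delta\downarrow0$, every limiting direction of the vectors $(\delta^2,\delta\zeta_1,\zeta_2)$ with $\zeta\in Y$ lies in $Q$. If $\zeta\to0$, this follows from $\zeta_2\ge(1+o(1))\zeta_1^2$. If $\zeta$ stays away from $0$, the limiting direction is $(0,0,1)$. Hence $T_\delta(Y)\subseteq\mathcal T$ for small $\delta$.

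A small multiple of $T_\delta$ maps $Y$ into $C\subseteq\mathcal T$. Consequently $T_\delta=\sum_j\lambda_j^\delta\otimes r_j$, where the $r_j$ generate the extreme rays of $\mathcal T$ and $\lambda_j^\delta\ge0$ on $Z^+$. Since $\mathcal T$ is pointed, there is $M$ independent of $\delta$ with

$$0\le\lambda_j^\delta(t)\le M(\delta^2+t^2).$$

Along a subsequence, each $\lambda_j^\delta$ converges in $C^2$. The functions $\tau\mapsto\lambda_j^\delta(\delta\tau)/\delta^2$ are locally bounded, and their second derivatives converge locally uniformly to constants. Along a further subsequence they converge to nonnegative polynomials $p_j$ of degree at most two, and

$$\Phi(1,\tau,\tau^2)=\sum_jp_j(\tau)r_j .$$

These polynomials are elements of $Q^*$. So $\Phi$ is separable, a contradiction.

*(ii) The recession cone is a face of the tangent cone at each vertex.* Choose coordinates in which the vertex is $0$ and its tangent cone is $\mathbb R^n_+$. Let $r\in\operatorname{rec}C$. We show that $r_i=0$ whenever $e_i\notin\operatorname{rec}C$.

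Put $t_i=i\delta$ and $f_i=\zeta_2-\varphi(t_i)-\varphi'(t_i)(\zeta_1-t_i)$. These functions are nonnegative on $Y$ and tend uniformly to $\zeta_2$. Fix $M>0$ and define

$$T_\delta=M(r_1f_1,\dots,r_nf_n).$$

This equals $M(\min_if_i)\,r$ plus a uniformly small nonnegative vector. Thus $T_\delta(Y)\subseteq C$ for small $\delta$.

Separability gives $T_\delta=\sum_j\lambda_j^\delta\otimes c_j$, where the $c_j\ge0$ list the vertices and extreme directions of $C$. The weights are nonnegative, and those of the vertices sum to one. All weights are uniformly bounded, so along a subsequence $\lambda_j^\delta\to\lambda_j$ in $C^2$.

If $c_{ji}>0$, then $\lambda_j^\delta$ vanishes at $t_i$, and so does its derivative. If $c_j$ has two nonzero coordinates, Rolle's theorem therefore gives $\lambda_j''(0)=0$. Differentiating the limit identity $Mr_i\varphi=\sum_j\lambda_jc_{ji}$ twice yields

$$2Mr_i=\sum_{j:\ c_j\in\mathbb R_+e_i}\lambda_j''(0)\,c_{ji}.$$

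If $e_i\notin\operatorname{rec}C$, only vertices occur on the right. Their weights lie in $[0,1]$, so the right side is bounded independently of $M$. Hence $r_i=0$.

*(iii) Product structure.* By (ii), the extreme directions $r_1,\dots,r_k$ of $C$ are edge directions at every vertex. At each vertex, exactly one facet is not parallel to $r_j$. That facet contains all other edges at the vertex, including the bounded ones. The graph of bounded edges is connected, so it is the same facet $F_j$ at every vertex.

Every facet contains a vertex. Hence $F_j$ is the only facet not parallel to $r_j$, and it is parallel to each $r_i$ with $i\ne j$. It follows that $C\cong P\times\mathbb R_+^k$, where $P=C\cap F_1\cap\dots\cap F_k$ is a bounded face. As a face of $C$, it is simple. □

### 3.3 Step 3: No lifting

We now drop tameness. Theorem A alone is not enough here, because a map arising from (1) must satisfy $u\circ T=u$. Appendix A constructs such maps.

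**Proposition 3** *Suppose that $Z$ is not a simplex. Let $X$ be a closed convex set of dimension at least two, with two exposed points whose midpoint lies in its relative interior. Then some affine map $Z\to X$ is not separable.*

The next result, with Proposition 2, completes the proof of Theorem 1(a). Write $B_p=\{y\in\mathbb R^p_+:\sum_iy_i\ge1\}$.

**Proposition 4** *Suppose that $Z$ is not a simplex. Let $X$ be a nonempty closed convex set without lines such that every affine map $Z\to X$ is separable. Then either $X\cong P\times\mathbb R_+^k$ with $P$ a simplex, or $Z$ is a polytope and $X\cong B_p\times\mathbb R^k_+$ with $p\ge2$.*

*Proof* We work in the affine hull of $X$ and use induction on $n=\dim X$. The case $n\le1$ is clear.

*(i) Faces inherit the hypothesis.* Let $T=\sum_j\lambda_j\otimes c_j$, with nonzero $\lambda_j$, map $Z$ into a face $F$. Evaluating at an interior point of $Z$ shows that every $c_j$ lies in $K(F)$.

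*(ii) The recession cone is simplicial.* Otherwise Theorem A gives a nonseparable $\Phi:K(Z)\to\operatorname{rec}X$. For $c\in X$, the map $z\mapsto c+\Phi z/\varepsilon$ is separable. Multiply by $\varepsilon$ and let $\varepsilon\downarrow0$. Then $\Phi$ is separable as a map into $K(X)$, hence also as a map into the face $\{0\}\times\operatorname{rec}X$. This is a contradiction.

*(iii) Each tangent cone $\mathcal T=\operatorname{cl}\operatorname{cone}(X-c)$ is simplicial modulo its lineality space.* Otherwise Theorem A gives a nonseparable map sending $Z$ into the interior of the quotient cone. Lift it to $\Phi:Z\to\operatorname{int}\mathcal T$. By compactness, $c+\varepsilon\Phi$ maps $Z$ into $X$ for small $\varepsilon>0$, so it is separable. Composing with $(\tau,y)\mapsto y-\tau c$ and the quotient map gives a contradiction.

*(iv) Any two extreme points span an edge.* Let $F$ be the face with their midpoint in its relative interior. By Straszewicz's theorem [13, Theorem 18.6], both points are limits of exposed points of $F$. Proposition 3 and (i) then force $\dim F=1$.

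*(v) The set $X$ is a simple polyhedron.* Fix an extreme point $c$. By (iii) and (iv), every other extreme point lies on one of the finitely many facet hyperplanes of $c+\mathcal T$. Each of these cuts out a proper face of $X$, which is polyhedral by (i) and induction. So $X$ has finitely many extreme points, and (ii) and (iii) give the claim.

*(vi) The shape of $X$.* Let $p$ be the number of vertices. If $p=1$, then $X\cong\mathbb R^n_+$. Otherwise choose coordinates in which the vertices are $0,e_1,\dots,e_{p-1}$ and the tangent cone at $0$ is $\mathbb R^n_+$.

Each vertex $e_i$ lies on exactly one noncoordinate facet. An edge $[e_i,e_j]$ lies on $n-1$ facets, only $n-2$ of which are coordinate facets. So there is just one noncoordinate facet, and

$$X=\Big\{y\ge0:\ \sum_{i<p}y_i\le1+\sum_{j\ge p}\gamma_jy_j\Big\}.$$

The edges from $0$ along $e_j$, $j\ge p$, are unbounded, so $\gamma_j\ge0$. If $\nu$ of the $\gamma_j$ are positive, then $\operatorname{rec}X$ has $n-p+1+(p-1)\nu$ extreme rays. By (ii), $\nu\le1$. Taking the slack of the last inequality as a coordinate gives a simplex times an orthant if $\nu=0$, and $B_p\times\mathbb R_+^{n-p}$ if $\nu=1$.

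*(vii) If $\nu=1$, then $Z$ is a polytope.* Let distinct points $z,z'\in Z$ be the unique zeros of nonnegative affine functions $f,f'$. For large $M$, the map $(Mf,Mf',0,\dots,0)$ sends $Z$ into $B_p$. It is separable by (i), and $K(B_p)$ is generated by the vectors $(1,e_i)$ and $(0,e_i)$. So there is an affine $g$ with

$$0\le g\le Mf,\qquad 0\le1-g\le Mf'.$$

Then $g(z)=0$ and $g(z')=1$. The affine functions $Z\to[0,1]$ have a common Lipschitz constant, so the exposed points of $Z$ are uniformly separated. They are therefore finite in number, and $Z$ is a polytope by Straszewicz's theorem. □

## 4 Sharp lower bounds on the error

The next result needs no tameness. For two standard functions, it shows that RPT with any lifting of $Z$ has the same worst-case error as maximizing each term separately.

**Theorem 2** *Suppose that $Z$ is not a polytope. Let $Z^+$ be any lifting and $E^+=E$.*

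*(a) If $h(y)=\log\sum_{i=1}^me^{y_i}$, then $\sup_{A,b}\,(v_\otimes-v)=\log m$.*

*(b) If $h(y)=\sum_{i=1}^m\max(y_i,0)-1$, then $\sup_{A,b:\,v>-1}\,(v_\otimes+1)/(v+1)=m$.*

*Proof* Write $y_i=(Az+b)_i$ and $\bar y_i=\max_Zy_i$. In both cases $w\ge0$ on $E$, so

$$h(\bar y)-q=\sum_i(\bar y_i-y_i)w_i+\big(h(\bar y)+w_0-w^\top\bar y\big)$$

is a sum of products. Thus $v_\otimes\le h(\bar y)$, which gives both upper bounds.

For the lower bounds, consider a linear map $\lambda\mapsto(\hat\sigma(\lambda),\hat w(\lambda),\hat w_0(\lambda))$ that sends nonnegative affine functions on $Z^+$ into $K(E)$ and has $\hat\sigma(1)=1$. Let $\mathcal L(\lambda\mu)$ be the value of $\mu$ at the image of $\lambda$. This functional is feasible in (2), and

$$\mathcal L(q)=\sum_i\hat w_i(y_i)-\hat w_0(1).$$

Fix $\xi^\circ$ in the relative interior of $Z^+$. It suffices to check membership in $K(E)$ on the compact set $\Lambda=\{\lambda\ge0:\lambda(\xi^\circ)=1\}$.

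The set $Z$ has infinitely many exposed points. By compactness, there is $\xi^*\in Z^+$ with points $\xi_1,\dots,\xi_m$ arbitrarily close to it that lie over distinct exposed points $z_1,\dots,z_m$. Let $f_i\ge0$ be affine with unique zero $z_i$ in $Z$. Fix $\varepsilon>0$.

(a) Here $K(E)$ is given by $w\ge0$, $\sum_iw_i=\sigma$ and $w_0\ge\sum_iw_i\log(w_i/\sigma)$. Set

$$\hat w_i(\lambda)=\frac{\lambda(\xi_i)}m,\qquad\hat\sigma=\sum_i\hat w_i,\qquad\hat w_0(\lambda)=\varepsilon\lambda(\xi^\circ)-\lambda(\xi^*)\log m .$$

As the $\xi_i$ approach $\xi^*$, the entropy term tends to $-\lambda(\xi^*)\log m$ uniformly on $\Lambda$. We may therefore fix the $\xi_i$ so that this map is feasible. For $y_i=-Mf_i$ we get $v_\otimes\ge\log m-\varepsilon$. The zeros of the $f_i$ are distinct, so $v\to0$ as $M\to\infty$.

(b) Here $K(E)$ is given by $0\le w_i\le\sigma\le w_0$. Set

$$\hat w_i(\lambda)=\frac{\lambda(\xi_i)}{1+\varepsilon},\qquad\hat\sigma(\lambda)=\hat w_0(\lambda)=\frac{\lambda(\xi^*)+\varepsilon\lambda(\xi^\circ)}{1+\varepsilon}.$$

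This is feasible when the $\xi_i$ are close to $\xi^*$. For $y_i=1-Mf_i$ we get $v_\otimes+1\ge m/(1+\varepsilon)$. For large $M$, at most one $y_i$ is positive at any point, so $v+1=1$. □

Part (a) covers the two-term geometric constraints of [6, Sect. 5.2] over $\{z:\|z\|_\infty\le1,\ \|z\|_2\le\gamma\}$ with $1<\gamma<\sqrt L$. The worst-case error of (2) there is $\log2$, with or without lifting $Z$. Our instances have large coefficients, so this is consistent with the gains that [6] reports on random data.

## 5 Connection with earlier results

### 5.1 Affine decision rules

Affine rules are optimal over simplices [5]. Leclère [11, Theorem 2] shows that, when every right-hand side may vary, they are exact on a fixed set if and only if that set is a simplex or the homogenized dual feasible set is simplicial. He also shows that this fixed-set characterization fails when sign constraints keep right-hand side zero.

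Theorem 1(a) settles that case for nonpolytopal sets, nonnegative costs and complete recourse. Let $g(r)=\min\{d^\top y:By\ge r,\ y\ge0\}$ be finite everywhere, with $d\ge0$, and let $h=g-1$. An affine rule $y(z)$ of cost at most one gives the separable decomposition

$$(1,r)=\sum_jy_j\,(d_j,Be_j)+\sum_i(By-r)_i\,(0,-e_i)+(1-d^\top y)(1,0).$$

Conversely, given a separable decomposition, combining optimal recourse vectors for the $c_j$ with the weights $\lambda_j$ gives such a rule.

### 5.2 Tensor products of cones

For bounded $X$, an affine map $Z\to X$ is separable exactly when it factors affinely through a simplex. Proposition 4 thus gives a normalized strengthening of Theorem A.

**Corollary 1** *Every affine map from one convex body into another factors through a simplex if and only if one of the two bodies is a simplex.*

The case of a square target is due to Plávala [12]. For products of higher degree on one side, Aubrun, Müller-Hermes and Plávala [3] show that a finite level is exact against *all* cones precisely for products of simplices. Parts (b) and (c) of Theorem 1 instead treat each fixed tame function and every tame lifting.

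### 5.3 Liftings and semidefinite constraints

Thomä, Schiffer and Wiesemann [15] identify robust problems on which certain lifted piecewise affine rules do not improve on affine rules. Theorem 2 is a worst-case statement about all compact liftings of $Z$.

The authors of [6] ask whether their linear matrix inequality is worth its cost. For a quadratic constraint over an ellipsoid, a semidefinite constraint recovers the exact counterpart given by the S-lemma [6, Sect. 3.3]. By Theorem 1(c), when $L\ge2$, no combination of products and tame liftings achieves this for all data.

## 6 Conclusion

Under the assumptions of Theorem 1, the three forms of the product relaxation over a nonpolytopal set reach exactly simplices, simple polytopes and polyhedra, the first two up to orthant and linear factors. For log-sum-exp, lifting the uncertainty set does not reduce the worst-case error. We do not classify the exact cases once semidefinite constraints are added, and we do not know whether tameness can be removed from parts (b) and (c).

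## A Proof of Proposition 3

We adapt the kite–square sandwiches of [2]. The trace identity and sign reversal in Lemma 2 are a coordinate-free form of a computation there. The use of minimal opposite faces and of an affine diameter in Sect. A.3 also follows the strategy of that paper. What we add is a sandwich that collapses onto a chord of $X$. It leaves enough room to enforce $u\circ T=u$.

### A.1 Sandwiches

A *sandwich* in a cone $K$ consists of $x_1,\dots,x_4\in K$ and $f_1,\dots,f_4\in K^*$ with

$$x_1+x_3=x_2+x_4,\qquad f_1+f_3=f_2+f_4,\qquad f_i(x_i)=0 .$$

Its *twist* is $R=f_1(x_2)-f_4(x_3)=f_4(x_1)-f_3(x_2)$. Exchanging the indices $2$ and $4$ changes the sign of $R$, because $f_1(x_2+x_4)=f_1(x_3)=(f_2+f_4)(x_3)$.

**Lemma 2** *Let $(x_i,f_i)$ and $(c_i,g_i)$ be sandwiches in $K$ and $K'$, with twists satisfying $RR'\le0$. Suppose that $f_2(x_1)>0$ and $g_3(c_2)>0$. Then, for $a,b>0$, the map*

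$$T=(1-a)f_4\otimes c_1+(1-b)f_2\otimes c_2+f_3\otimes(c_3-c_2) \tag{3}$$

*is not separable.*

*Proof* Define

$$S=g_3\otimes x_1+(g_1-g_2)\otimes x_2+g_2\otimes x_3=g_4\otimes x_1+g_1\otimes x_3+(g_2-g_1)\otimes x_4 .$$

At each point of $K'$, one of these expressions has nonnegative coefficients. So $S(K')\subseteq K$, and every separable $T$ has $\operatorname{Tr}(ST)\ge0$. We have

$$Sc_1=g_4(c_1)x_1+g_2(c_1)x_4,\quad Sc_2=g_3(c_2)x_1+g_1(c_2)x_2,\quad Sc_3=g_4(c_3)x_2+g_2(c_3)x_3.$$

For $a=b=0$, the trace is therefore

$$f_4(x_1)\big[g_4(c_1)-g_3(c_2)\big]-f_3(x_2)\big[g_1(c_2)-g_4(c_3)\big]=RR'.$$

For $a,b>0$, it equals $RR'-af_4(Sc_1)-b\,g_3(c_2)f_2(x_1)<0$. □

### A.2 Thin sandwiches in the target

Work in the affine hull of $X$. Let $p,p'$ be the exposed points in Proposition 3.

**Lemma 3** *There is a sequence of sandwiches $(c_i,g_i)$ in $K(X)$ with $g_3(c_2)>0$, with $c_1,c_4\to p$, and with $c_2,c_3\to p'$.*

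*Proof* Choose $t,s\in K(X)^*$ exposing the rays through $p,p'$ respectively, with $s(p)=t(p')=1$. In the nonzero space $V_0=\ker s\cap\ker t$, define

$$D_\sigma=\{y:\sigma p+p'+y\in K(X)\},\qquad D'_\sigma=\{y:p+\sigma p'+y\in K(X)\}.$$

For $\sigma>0$ these are convex bodies with $0$ in their interiors, and they shrink to $\{0\}$ as $\sigma\downarrow0$. Both families satisfy $D_\sigma\subseteq D_\tau\subseteq(\tau/\sigma)D_\sigma$ for $\sigma\le\tau$.

Take $\sigma$ so small that $D_\sigma\subseteq\operatorname{int}D_1$ and $D_1'\not\subseteq-D_\sigma$. Let $\sigma'\in(0,1)$ be maximal with $D'_{\sigma'}\subseteq-D_\sigma$. Since $\sigma'D_1'\subseteq-D_\sigma$, we have $\sigma'\to0$ as $\sigma\to0$.

By maximality, some $y\in\partial D_\sigma$ has $-y\in D'_{\sigma'}$. Choose a linear $\eta$ with $\eta(p)=\eta(p')=0$ and $\eta(y)=\max_{D_\sigma}\eta=1$. Set

$$c_1=(1+\sigma)p,\quad c_2=\sigma p+p'+y,\quad c_3=(1+\sigma')p',\quad c_4=p+\sigma'p'-y .$$

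The point $c_2$ maximizes $\eta$ over $K(X)$ with $s,t$ fixed, and $c_4$ maximizes $-\eta$ in the same sense. Both slices meet the interior of $K(X)$. Lagrange multipliers therefore give

$$g_2=\alpha s+\beta t-\eta\in K(X)^*,\qquad g_4=\alpha's+\beta't+\eta\in K(X)^*,$$

with $g_2(c_2)=g_4(c_4)=0$. Evaluation at $p$ and $p'$ shows that all four multipliers are nonnegative. The functionals $g_1=(\beta+\beta')t$ and $g_3=(\alpha+\alpha')s$ complete the sandwich.

If $\alpha=0$, then $\beta=1$, and $\eta$ attains its maximum over $D_1$ at the interior point $y$. This is impossible, so $g_3(c_2)\ge\alpha\sigma>0$. Finally, let $\sigma\downarrow0$. □

### A.3 Normalized sandwiches in the uncertainty set

**Lemma 4** *If $Z$ is not a simplex, there are $s,t\in K(Z)^*$ with $s+t=u$ and the following property. Let $N=K(Z)\cap\ker t$, $N'=K(Z)\cap\ker s$ and $U=\operatorname{span}(N\cup N')$. Then $U$ is a proper subspace, it meets $\operatorname{int}K(Z)$, and $K(Z)\cap U=N+N'$.*

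*Proof* Start from $(Z,Z)$ and repeatedly replace a pair $(F,F')$ by $(\arg\max_F\ell,\arg\min_{F'}\ell)$, where $\ell$ is linear and the first $\ell$ is nonzero. Call the resulting pairs *opposite*. For such a pair, $F-F'$ is a proper face of $Z-Z$. Every representation $z-z'$ of one of its points, with $z,z'\in Z$, has $z\in F$ and $z'\in F'$.

Call an opposite pair *central* if $(F+F')/2$ meets $\operatorname{int}Z$. Its whole relative interior then lies in $\operatorname{int}Z$. Central pairs exist: take a boundary point with a unique outer normal $\ell$, and a minimizer of $\ell$. No supporting hyperplane contains both points. Choose a central pair minimizing $d=\dim(F-F')$.

*(i) The direction spaces of $F$ and $F'$ intersect trivially.* Suppose that their intersection $W$ is nonzero. Let $G,G'$ be sections of $F,F'$ parallel to $W$ through relative interior points. Choose a relative boundary point $z$ of $G$ with a unique outer normal $\ell_0$ on $W$, and let $z'$ minimize $\ell_0$ over $G'$.

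The functional $\ell_0$ has one extension maximized over $F$ at $z$, and one minimized over $F'$ at $z'$. They agree on $W$, so a single extension $\ell$ does both. It gives an opposite pair containing $(z,z')$ whose difference has smaller dimension.

Consider any functional maximized over $F$ at $z$ and over $F'$ at $z'$. On $W$ it is a nonnegative multiple of $\ell_0$. The multiple is zero, since $z'$ minimizes the nonconstant function $\ell_0$ over $G'$. The functional is thus maximized at relative interior points, so it is constant on $F$ and on $F'$. Hence $z+z'\in\operatorname{ri}(F+F')$, and the smaller pair is central. This contradicts minimality.

*(ii) We may assume that one functional exposes the pair.* Take $z\in\operatorname{ri}F$ and $z'\in\operatorname{ri}F'$. By (i), the point $z-z'$ has a unique representation. Asplund's theorem [1] says that a point in a face of dimension at most $d$ of a convex body is a limit of points in exposed faces of dimension at most $d$. Let $z_n-z_n'\to z-z'$ be such points of $Z-Z$. Uniqueness forces $z_n\to z$ and $z_n'\to z'$. For large $n$, the corresponding exposed pair is therefore central, and hence also minimal.

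Replace $(F,F')$ by this pair. Choose $s,t\ge0$ with $s+t=u$, vanishing exactly on $F',F$ respectively. Then $N=K(F)$ and $N'=K(F')$. Their sum is direct by (i), and it meets $\operatorname{int}K(Z)$.

*(iii) We have $K(Z)\cap U=N+N'$.* By (i), a proper exposed face of $F$ can be exposed by a functional constant on $F'$. Together with $F'$ it forms a smaller opposite pair, which cannot be central. The same holds with the roles exchanged. So the relative boundary of $N+N'$ lies in $\partial K(Z)$.

Suppose that a point of $K(Z)\cap U$ lies outside $N+N'$. The segment joining it to a point of $(N+N')\cap\operatorname{int}K(Z)$ crosses that relative boundary inside $\operatorname{int}K(Z)$, a contradiction.

If $U$ is proper, we are done. Otherwise $K(Z)=K(F)\oplus K(F')$, so one of the faces, say $F$, is not a simplex. Apply the lemma to $F$ by induction on dimension, and extend its functionals by $s=u$ and $t=0$ on $K(F')$. □

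**Lemma 5** *Take $s,t,U$ from Lemma 4. There is $\theta_0>0$ such that, for all $\alpha,\beta\in[1/2,2]$, the cone $K(Z)$ has a sandwich with $f_2(x_1)>0$ and*

$$f_1=\beta t,\quad f_3=\alpha s,\quad f_2=\theta(f_1+f_3)-\eta,\quad f_4=(1-\theta)(f_1+f_3)+\eta .$$

*Here $\theta\in[\theta_0,1-\theta_0]$, the functional $\eta$ vanishes on $U$, and $|\eta|\le2$ on $Z$. The twist can be chosen nonnegative or nonpositive.*

*Proof* Let $D$ be the image of $\{x\in K(Z):(f_1+f_3)(x)=1\}$ in the quotient by $U$. It is a convex body with $0$ in its interior. Let $\rho\in(0,1]$ be maximal with $-\rho D\subseteq D$. The bodies $D$ for different $\alpha,\beta$ agree up to bounded dilation, so $\rho$ is bounded away from zero.

Choose $y\in D$ with $-\rho y\in\partial D$, and a nonzero $\eta$ minimized over $D$ at $-\rho y$. Since $-\rho D\subseteq D$, it is maximized at $y$. Scale it so that $\eta(y)=\theta:=1/(1+\rho)$. Its minimum is then $\theta-1$, so $f_2,f_4\in K(Z)^*$ and $|\eta|\le f_1+f_3\le2$ on $Z$.

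Let $x_2$ be $\rho$ times a preimage of $y$ in the slice, and let $x_4$ be a preimage of $-\rho y$. Then $f_2(x_2)=f_4(x_4)=0$ and $x_2+x_4\in K(Z)\cap U$. By Lemma 4, $x_2+x_4=x_1+x_3$ with $x_1\in N$ and $x_3\in N'$.

If $x_1=0$, then $x_2$ lies in the face $N'\subseteq U$, contradicting $y\ne0$. Hence $f_2(x_1)$ and $f_4(x_1)$ are positive. Exchanging $2$ and $4$ preserves the stated form and reverses the twist. □

### A.4 Completion of the proof

Take the $n$th sandwich of Lemma 3, suppressing the index $n$. Put

$$\kappa=(1-1/n)\min\{u(c_1),u(c_2)\},$$

and define $a,b>0$ by $(1-a)u(c_1)=(1-b)u(c_2)=\kappa$. Then $\kappa\to1$ and $a,b\to0$. For large $n$, apply Lemma 5 with

$$\beta=\frac1\kappa,\qquad\alpha=\frac1{\kappa+u(c_3-c_2)},$$

choosing the twist so that $RR'\le0$. By Lemma 2, the map $T_n$ in (3) is not separable. It is normalized, since

$$u\circ T_n=\kappa(f_1+f_3)+u(c_3-c_2)f_3=t+s=u .$$

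It remains to show that $T_n(Z)\subseteq K(X)$ for large $n$.

First let $z\in Z$ satisfy $f_1\ge af_4+bf_2$, with all functionals evaluated at $z$. Then $f_3=\tau+\tau'$ for some $0\le\tau\le(1-a)f_4$ and $0\le\tau'\le(1-b)f_2$. Using $c_3-c_2=c_4-c_1$, we obtain

$$T_nz=\big((1-a)f_4-\tau\big)c_1+\tau c_4+\big((1-b)f_2-\tau'\big)c_2+\tau'c_3\in K(X).$$

Now suppose that $T_nz_n\notin K(X)$ for infinitely many $n$, with $z_n\in Z$. By the preceding paragraph, $t(z_n)\to0$ along these indices. Pass to a subsequence with $z_n\to z\in N$ and $\theta_n\to\theta\in(0,1)$. The functionals $\eta_n$ are bounded and vanish at $z$, so $f_2(z_n)\to\theta$ and $f_4(z_n)\to1-\theta$. Since $c_3-c_2\to0$,

$$T_nz_n\to(1-\theta)p+\theta p'\in\operatorname{int}K(X).$$

This contradiction proves Proposition 3. □
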